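\documentclass[runningheads,a4paper]{llncs}
\usepackage{geometry,amsmath,amssymb,booktabs}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}

\begin{document}

\title{Information Lost to Precomputation in\\ Space-Time Hawkes Processes: A Sharp Example}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fast least-squares solvers for space-time Hawkes processes see the data only through precomputed counts of events and of pairs of events, on a grid with $\Lb$ lag cells. We ask how much any estimator can extract from these counts. We construct a four-type model, with a low baseline and a large fixed spatial window, whose unknown parameter is the strength of one weak link. As the observation time $T$ grows, the fraction of the Fisher information that the counts retain follows an explicit staircase, up to a prescribed error that can be made arbitrarily small. The steps are at $\Lb=T^{(k+1)/(k-1)}$, $k\ge3$. In one version of the model the fraction is close to $0$ when $\Lb\ll T^2$ and close to $1$ when $\Lb\gg T^2$, although there are only of order $T$ events. Below this threshold, every estimator built on the counts loses an arbitrarily large factor in worst-case mean squared error. Linear functions of the counts, such as the gradient of the $\ell_2$ loss, are nearly uninformative on every grid.
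\end{abstract}

\section{Introduction}

Hawkes processes model events that trigger other events nearby in space and time, such as earthquakes or infections. To fit them quickly with general parametric kernels, Siviero, Staerman, Cl\'emen\c{c}on and Moreau \cite{siviero}, extending the temporal method of \cite{fadin}, round the events to a grid and minimize an $\ell_2$ loss. This loss depends on the catalogue of events only through tables of counts, which are computed once. Their theory bounds the bias due to rounding by a multiple of the step size. It leaves open a second cost, the information that is discarded when the tables replace the catalogue. Second-order statistics are known to identify a stationary Hawkes process \cite{bacry} and to support consistent estimation \cite{cheysson}, although they miss the direction of time in wider classes of cluster processes \cite{kresin}. Davis and Kresin \cite{davis} compute the efficiency loss of any fixed finite family of compensator estimating equations, including least squares. None of these results bounds what an arbitrary function of the tables can achieve when the number $\Lb$ of lag cells grows with the observation time $T$. In space-time this is the regime that matters. Steps of order $T^{-1/2}$ give $T^{3/2}$ cells for about $T$ events, so most cells are empty and a Gaussian approximation of the tables is no guide.

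Here, we determine the information in the tables for an explicit four-type model with a low baseline and a large fixed window, up to an arbitrarily small prescribed error. There are three findings. First, the retained fraction of the Fisher information is a staircase in $\log\Lb/\log T$, with steps at $2,\frac53,\frac32,\frac75,\dots$. The steps enter only through their product. Second, this fraction can be close to zero for all $\Lb=o(T^2)$. No change of loss, weighting or bias correction then gives a guarantee of constant relative efficiency, as long as the same tables are used. Third, the exponent $2$ is exact in the example: beyond it the tables retain nearly everything, but only through nonlinear functions.

The mechanism is that a cluster of $k$ events leaves $\binom k2$ lags in the tables, and these can be told apart from unrelated lags when $\Lb\gg T^{(k+1)/(k-1)}$ but not when $\Lb\ll T^{(k+1)/(k-1)}$. Recovering points from their differences is the turnpike problem \cite{skiena}. The closest result we know is that of Bresler, Guo, Polyanskiy and Yao \cite{bgpy}, following \cite{bgp}: a random $k$-uniform hypergraph on $m$ vertices can be recovered almost entirely from its graph projection if the average degree is $m^{a}$ with $a<\frac{k-1}{k+1}$, and almost not at all if $a>\frac{k-1}{k+1}$. Our exponent is theirs, with $\Lb$ in place of $m$ and $T$ in place of the degree, and it comes from the same count of spurious cliques. Cliques hidden among independent edges also appear in \cite{brennan}. These theorems do not apply here. We observe only differences of positions, clusters of all sizes are mixed, and Fisher information depends on fluctuations of order $\sqrt T$, which a recovery error of $o(T)$ does not control.

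Section~\ref{sec:back} recalls the model and the precomputed terms. Section~\ref{sec:main} presents the example, the main theorem and the three propositions behind it. The proofs are in Appendix~\ref{app}.

\section{Precomputed terms - background and framework}\label{sec:back}

Let $\cS=[-S,S]^2$ and $\cW=\cS\times(0,T]$. A linear space-time Hawkes process on $\cW$, started empty, has for each type $a$ the conditional intensity
\[
\lambda_a(u)=\mu+\sum_b\sum_{u'\in\mathcal H^b}\alpha_{ab}\,g_{ab}(u-u'),\qquad u\in\cW,
\]
where $\mathcal H^b$ is the set of events of type $b$ and the kernels $g_{ab}$ are probability densities on $[-1,1]^2\times(0,1]$. We use the branching representation \cite{oakes}. Immigrants of each type arrive at rate $\mu$, and an event of type $b$ at $u'$ has a Poisson process of children of type $a$ in $\cW$, with intensity $\alpha_{ab}g_{ab}(\cdot-u')$. A \emph{cluster} is an immigrant, called its root, together with its descendants and their genealogy. The clusters form a Poisson process $\Pi$, whose intensity measure we denote by $\nu$.

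We follow the discretization of \cite{siviero}, with support lengths equal to one. The steps $\Delta_{\mathcal X},\Delta_{\mathcal Y},\Delta_T$ divide the sides of $\cW$. They may depend on $T$ and are always at most $1/4$. Let $\mathcal G$ be the resulting grid, and let $z^a[v]$ be the number of events of type $a$ whose nearest grid point is $v$. The kernels are sampled on a box $\mathcal K$ of grid lags, with
\[
\Lb=\big(\lfloor 2/\Delta_{\mathcal X}\rfloor+1\big)\big(\lfloor 2/\Delta_{\mathcal Y}\rfloor+1\big)\big(\lfloor 1/\Delta_T\rfloor+1\big)\asymp\delta^{-1},\qquad \delta=\Delta_{\mathcal X}\Delta_{\mathcal Y}\Delta_T,
\]
elements. We need two facts about it. Its elements have sup-norm at most $5/4$, and $\mathcal K-\mathcal K$ is the set of grid lags in $[-2,2]^2\times[-1,1]$. We say that the latter lags are \emph{in range}. The precomputed terms are the numbers of events $N^a$ and, for $\kappa,\kappa'\in\mathcal K$ and $\tau\in\mathcal K-\mathcal K$,
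\begin{align*}
\Phi_b(\kappa)&=\sum_{v\in\mathcal G}z^b[v-\kappa], &
\Phi_{ab}(\kappa)&=\sum_{v\in\mathcal G}z^a[v]\,z^b[v-\kappa],\\
\Psi_{ab}(\kappa,\kappa')&=\sum_{v\in\mathcal G}z^a[v-\kappa]\,z^b[v-\kappa'], &
\widetilde\Psi_{ab}(\tau)&=\sum_{v\in\mathcal G}z^a[v]\,z^b[v-\tau].
\end{align*}
We write $\cP$ for the whole collection. It contains both the exact term $\Psi$ and the approximation $\widetilde\Psi$ proposed in \cite{siviero}. With either of them, the discretized $\ell_2$ loss and its gradient are affine functions of $\cP$.

For a model with a scalar parameter $\theta$, let $U$ be the score of the full catalogue and $I_T(\theta)=\Var U$ its Fisher information. The score of $\cP$ is $\E[U\mid\cP]$. We study
\[
\eff_T(\theta)=\frac{\Var\E[U\mid\cP]}{\Var U},\qquad
\eff^{\rm lin}_T(\theta)=\sup_{f\text{ affine}}\operatorname{Corr}\big(f(\cP),U\big)^2 .
\]
The first is the fraction of the information that survives precomputation. The second is the Godambe efficiency of the best estimating function that is affine in $\cP$.

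\section{A lower bound for inference from precomputed terms}\label{sec:main}

\subsection{The example - Key components}

\paragraph{A weak link with a common cause.}
Let $B=[-\frac14,\frac14]^2\times(0,\frac14]$ and $B^+=B+B$.

\begin{assumption}\label{ass}
The densities $g$ and $g^+$ vanish outside $B$ and $B^+$ respectively, and are bounded above and below by positive constants on these boxes.
\end{assumption}

Truncated Gaussian kernels are an example. There are four types, each with baseline $\mu$, and five links. All other coefficients $\alpha_{ab}$ are zero.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lccccc}
\toprule
parent $\to$ child & $1\to2$ & $1\to3$ & $1\to4$ & $2\to3$ & $2\to4$\\
\midrule
coefficient & $1/2$ & $1/2$ & $1/2$ & $\theta$ & $\alpha$\\
kernel & $g$ & $g^+$ & $g^+$ & $g$ & $g$\\
\bottomrule
\end{tabular}
\end{center}
Only $\theta$ is unknown. Thus we want to measure the direct effect of type 2 on type 3 when type 1 drives both. Every event of a cluster other than its root $u$ lies in $u+B^+$, so any two events of a cluster are in range after rounding.

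\paragraph{Linked clusters.}
A cluster is \emph{linked} if its root has type 2 and has exactly one child of type 3. These clusters show the weak link with no common cause present. Let $K_j$ be the number of linked clusters with $j$ events, and $K=\sum_{j\ge2}K_j$. Away from the border, the size of a linked cluster has the law
\[
p_j=e^{-\alpha}\frac{\alpha^{j-2}}{(j-2)!},\qquad j\ge2 .
\]

\paragraph{Thresholds and heights.}
We set
\[
\gamma_k=\frac{k+1}{k-1}\quad(k\ge3),\qquad q_3=1,\qquad q_k=\sum_{j\ge k}p_j\quad(k\ge4).
\]

\subsection{On the retained information - main results}

\begin{theorem}\label{thm}
Fix $\alpha\in[0,1)$, kernels satisfying Assumption~\ref{ass}, and $\eta\in(0,1)$. There exist $S,\mu,\theta_0>0$ such that the following holds for every $\theta\in\Theta=[\theta_0,2\theta_0]$, every choice of grids and every $k\ge3$, as $T\to\infty$.
\begin{enumerate}
\item[(i)] If $\Lb/T^{\gamma_k}\to0$, then $\limsup\eff_T(\theta)\le q_{k+1}+\eta$.
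\item[(ii)] If $\Lb/T^{\gamma_k}\to\infty$, then $\liminf\eff_T(\theta)\ge q_k-\eta$. This remains true if $\cP$ is reduced to $(N^a)_a$ and $\widetilde\Psi$.
\item[(iii)] Whatever the grids, $\limsup\eff^{\rm lin}_T(\theta)\le\eta$.
\end{enumerate}
Moreover, $\big|\theta I_T(\theta)/(\mu|\cS|T)-1\big|\le\eta$ for $T\ge S^2$.
\end{theorem}

The proof is in Appendix~\ref{app:thm}. Parts (i) and (ii) match between consecutive thresholds, as Table~\ref{tab} shows. For $\alpha>0$ the heights $q_k$ are all distinct, so any prescribed number of steps is resolved by taking $\eta$ small. For $\alpha=0$ we have $q_4=0$, and the efficiency jumps from at most $\eta$ to at least $1-\eta$ at $\Lb\asymp T^2$.

\begin{table}
\centering
\caption{Efficiency of the precomputed terms when $\Lb\asymp T^\gamma$, up to $\pm\eta$. The values come from Theorem~\ref{thm}, not from simulation.}\label{tab}
\setlength{\tabcolsep}{7pt}
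\begin{tabular}{lcccccc}
\toprule
$\gamma$ & $(2,\infty)$ & $(\frac53,2)$ & $(\frac32,\frac53)$ & $(\frac75,\frac32)$ & $\cdots$ & $[0,1]$\\
\midrule
efficiency & $1$ & $q_4$ & $q_5$ & $q_6$ & $\cdots$ & $0$\\
$\alpha=0.6$ & $1$ & $0.122$ & $0.023$ & $0.003$ & $\cdots$ & $0$\\
$\alpha=0$ & $1$ & $0$ & $0$ & $0$ & $\cdots$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

The bias bound of \cite{siviero} involves the sum of the three steps and not their product. For information it is the product that counts. Equal steps of order $T^{-1/2}$ bring that bias bound down to the parametric rate, yet they give an efficiency of at most $q_5+\eta\le\alpha^3/6+\eta$. To exceed $q_4+\eta$, equal steps must be as small as $T^{-2/3}$ in order.

We now turn to estimators. Define the normalized risk
\[
R_T(\hat\theta)=\sup_{\theta\in\Theta}\frac{\mu|\cS|T}{\theta}\,\E_\theta(\hat\theta-\theta)^2 .
\]

\begin{corollary}\label{cor}
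The model of Theorem~\ref{thm} can be chosen so that an explicit estimator based on the catalogue has $\limsup R_T\le1+\eta$. If $\Lb/T^{\gamma_k}\to0$, every sequence of estimators that are functions of $\cP$ has
\[
\liminf_{T\to\infty}R_T\ge\frac1{(1+\eta)(q_{k+1}+\eta)} .
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. These estimators may be biased or nonlinear, and they may use the true values of all other parameters.

\subsection{On hidden and visible clusters - the three steps}

In the next three statements we assume $S\ge20$, $T\ge S^2$, $\mu\le\theta\le1$ and $\mu S^3\le1$, and we set
\[
n=\theta\mu|\cS|T,\qquad \varepsilon=\theta+\frac\mu\theta+\mu S^3+\frac1S .
\]
Constants $C$ depend only on $g$, $g^+$ and their subscripts. The symbols $O$, $o$ and $\gtrsim$ refer to $T\to\infty$, with everything fixed except the grid. The first step shows that the linked clusters carry almost all the information.

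\begin{proposition}\label{prop:score}
The $K_j$ are independent Poisson variables with $|\E K_j-np_j|\le C\varepsilon n$ and $|\E K-n|\le C\varepsilon n$. Moreover $\Var(\theta U-K)\le C\varepsilon n$.
\end{proposition}

The second step shows that small linked clusters are hidden. Their contribution to the tables can be imitated by common clusters of at most three events.

\begin{proposition}\label{prop:hide}
For each $j\ge2$ there is a centered random variable $V_j$, uncorrelated with every entry of $\cP$, such that $\Var(K_j-V_j)\le C_j\varepsilon n$. If $\Lb/T^{\gamma_k}\to0$ for some $k\ge\max(j,3)$, then $\Var\E[V_j\mid\cP]=o(T)$.
\end{proposition}

The third step shows that large clusters can be counted from the tables, with an error whose fluctuations are small on the scale $\sqrt T$. Once triangles are visible, isolated pairs are obtained by subtraction, which is why $q_3=1$.

\begin{proposition}\label{prop:see}
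Let $3\le k\le J$ and suppose that $\Lb/T^{\gamma_k}\to\infty$. Let $\mathcal J=\{k,\dots,J\}$ if $k\ge4$, and $\mathcal J=\{2,\dots,J\}$ if $k=3$. There is a function $f$ of $(N^a)_a$ and $\widetilde\Psi$ such that
\[
\Var\Big(f-\sum_{j\in\mathcal J}K_j\Big)\le\Big(\frac CJ+C_J\,\mu\Big)\frac n\theta+o(T).
\]
\end{proposition}

The proofs are in Appendices~\ref{app:score}--\ref{app:see}.

\section{Conclusion and perspectives}

In the example, precomputation preserves the parametric rate of the information but may lose almost all of its constant. Any method that keeps the tables of \cite{siviero} shares this loss until the number of lag cells reaches the square of the number of events. A general efficiency guarantee on smaller grids therefore needs other statistics or further assumptions on the model.

The result has limits. It concerns a sparse multivariate model and is asymptotic, and we have not tried to make its constants practical. We do not identify the efficiency at the thresholds themselves. Part (ii) is a statement about information: it uses a packing statistic for which we claim no fast algorithm. The univariate case remains open. There a cluster and its reflection have the same lags, so some loss may persist on every grid.

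\appendix

\section{Technical details}\label{app}

\subsection{Notation and preliminary lemmas}

We use two standard facts about a Poisson process $\Pi$ with finite intensity measure $\nu$ \cite{last}. They are the Mecke equation and the Poincar\'e inequality:
\[
\E\sum_{\omega\in\Pi}F(\omega,\Pi)=\int\E F(\omega,\Pi+\omega)\,\nu(d\omega),\qquad
\Var\Gamma(\Pi)\le\int\E\big(\Gamma(\Pi+\omega)-\Gamma(\Pi)\big)^2\nu(d\omega).
\]

A \emph{class} is an unordered pair of typed grid points, possibly equal, modulo grid translations. For a finite configuration $y$ of events, let $h_\sigma(y)$ be the number of pairs of distinct events whose rounded positions have class $\sigma$. Put
\[
\bh(y)=(h_\sigma(y))_\sigma,\qquad \bx(y)=\big(N^1(y),\dots,N^4(y),\bh(y)\big).
\]
The terms $(N^a)_a$ and $\widetilde\Psi$ determine $h_\sigma$ of the catalogue for every class $\sigma$ in range. We will use the following observation twice: once the types, the class of a pair and the position of one endpoint are given, the other endpoint is confined to a set of volume at most $2\delta$.

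\begin{lemma}\label{lem:mom}
The $m$-th factorial moment measure of the catalogue has a density bounded by $C_m\mu$. Also $\int|\omega|^m\nu(d\omega)\le C_m\mu|\cS|T$, where $|\omega|$ is the size of the cluster $\omega$.
\end{lemma}

\begin{proof}
Removing the restriction to $\cW$ only adds events. A cluster then has at most two generations of Poisson offspring with bounded means, so all moments of its size are bounded. This gives the second claim.

Fix a genealogy and $l$ distinct members, listed by nondecreasing generation. The first has intensity $\mu$ by translation invariance. Each later member has a displacement from its parent that is not involved in the positions of the earlier ones. Their joint intensity is therefore at most $\mu\max(\|g\|_\infty,\|g^+\|_\infty)^{l-1}$. Summing over members, genealogies and root types gives $C_l\mu$ for $l$ events of one cluster. The factorial moment density is a sum, over partitions of the $m$ events into clusters, of products of such terms. \qed
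\end{proof}

\begin{lemma}\label{lem:graph}
Let $k\ge3$, and let $e,\rho$ be positive integers with $e\le\binom k2$ and $e\le\binom{\rho+1}2$. Then
\[
2e\le(k+1)\rho-(k-1),\qquad\text{equivalently}\qquad \gamma_k(e-\rho)\le e-1 .
\]
The condition $e\le\binom{\rho+1}2$ holds for every simple graph with $e$ edges whose spanning forests have $\rho$ edges.
\end{lemma}

\begin{proof}
If $\rho\le k-1$, then $(k+1)\rho-(k-1)-\rho(\rho+1)=(\rho-1)(k-1-\rho)\ge0$. If $\rho\ge k-1$, then $(k+1)\rho-(k-1)\ge k(k-1)$. For the last claim, a component with $\rho_l+1$ vertices has at most $\binom{\rho_l+1}2$ edges, and this function of $\rho_l$ is superadditive. \qed
\end{proof}

\subsection{Proof of Proposition \ref{prop:score}}\label{app:score}

The $K_j$ count disjoint sets of clusters, so they are independent and Poisson. An immigrant of type 2 at distance at least $1$ from the border of $\cW$ founds a linked cluster of size $j$ with probability $\theta e^{-\theta}p_j$. The remaining positions fill a fraction at most $C/S$ of $\cW$, and give a linked cluster with probability at most $\theta$. This proves the estimates of the means.

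Define
\[
X(u)=\sum_{u'\in\mathcal H^2}g(u-u'),\qquad Y(u)=\frac12\sum_{u'\in\mathcal H^1}g^+(u-u'),
\]
and let $X^\circ\le X$ be the part of $X$ due to immigrants. Given the events of types 1 and 2 with their genealogy, the events of type 3 form a Poisson process with intensity $\lambda=\mu+Y+\theta X$. No other intensity depends on $\theta$, so
\[
U=\int_\cW\frac X\lambda\,(dN^3-\lambda\,du).
\]
Let $N^\circ$ be the process of type-3 children of type-2 immigrants, and $U^\circ=\int_\cW(dN^\circ-\theta X^\circ du)$. Conditionally, $N^\circ$ and $N^3-N^\circ$ are independent Poisson processes with intensities $\theta X^\circ$ and $\lambda-\theta X^\circ$. Hence
\[
\Var(\theta U-U^\circ)=\E\int_\cW\Big[\Big(\frac{\mu+Y}\lambda\Big)^2\theta X^\circ+\Big(\frac{\theta X}\lambda\Big)^2(\lambda-\theta X^\circ)\Big]du .
\]
Where $Y>0$, we have $\lambda\ge1/C$ and the integrand is at most $\theta X^\circ+C\theta^2X^2$. Now $X^\circ$ is independent of $Y$, $\E X^\circ\le\mu$, $\mathbb P(Y>0)\le\mu$, and $\E X^2\le C\mu$ by Lemma~\ref{lem:mom}. This case contributes at most $C(\mu+\theta)n$.

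Where $Y=0$, we have $X=X^\circ$ because $B+B=B^+$. The integrand then equals $\mu\theta X/\lambda\le\mu\one\{X^\circ>0\}$, whose mean is at most $\mu^2$. This case contributes at most $(\mu/\theta)n$.

Finally, $U^\circ-K$ is the sum over type-2 immigrants $u$ of $k_u\one\{k_u\ge2\}-\E[k_u\mid u]$, where the number $k_u$ of type-3 children is Poisson with mean at most $\theta$. Each term has second moment at most $C\theta^2$, so $\Var(U^\circ-K)\le C\theta n$. \qed

\subsection{Proof of Proposition \ref{prop:hide}}\label{app:hide}

\paragraph{Hidden slots.}
Choose a multiple $\ell$ of $\Delta_T$ in $[S,S+1]$. For $1\le i\le T/\ell$, \emph{slot} $i$ is $\cS\times((i-1)\ell,i\ell]$, and its \emph{core} is
\[
[-S+2,S-2]^2\times((i-1)\ell+2,\,i\ell-2].
\]
Let $y_i$ be the collection of clusters that lie entirely in this core. Up to grid translations the $y_i$ are i.i.d., with a law that we call $\pi$. They are independent of the collection $\Pi'$ of all other clusters. Slot $i$ is \emph{hidden} if no cluster of $\Pi'$ meets it.

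Let $\mathcal R$ be the $\sigma$-field generated by $\Pi'$ and by the $y_i$ of the slots that are not hidden. Given $\mathcal R$, the hidden $y_i$ are i.i.d.\ with law $\pi$. An event of a hidden slot is at distance at least $2$ from the border of $\cW$ and from all events outside that slot. So it is paired in $\cP$ only with events of its own slot, and the restriction $v\in\mathcal G$ never excludes it. Therefore
\begin{equation}\label{eq:split}
\cP=(\text{an $\mathcal R$-measurable vector})+\Big(\text{a fixed linear function of }\sum_{i\text{ hidden}}\bx(y_i)\Big).
\end{equation}

\paragraph{Imitation by small clusters.}
Let $\nu_0$ be the restriction of $\nu$ to clusters in the first core, and put $m=\mu S^3$. The total mass of $\nu_0$ is at most $Cm$. Call a cluster \emph{inner} if it is linked, has $j$ events, and has its root at sup-distance at least $1$ from the complement of a core.

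Take an inner cluster $\omega$ with root $u$, and add an event $w$ of type 1 in $u-B$. Then $u-w\in B$, and $v-w\in B^+$ for the other events $v$ of $\omega$. So $w$ is a possible parent of every event of $\omega$. Write $\{w,v\}$ and $\{w,v,v'\}$ for the clusters in which $w$ has exactly these children and no grandchildren, and $\{v\}$, $\{w\}$ for childless immigrants. For a function $F$ of a cluster, put
\[
F^*(\omega,w)=\sum_{v\in\omega}F(\{v\})+\sum_{\{v,v'\}\subset\omega}\Big[F(\{w,v,v'\})-F(\{w,v\})-F(\{w,v'\})+F(\{w\})\Big].
\]
For $F=\bx$, the bracket has zero event counts and consists of the single pair $\{v,v'\}$. Hence $\bx^*(\omega,w)=\bx(\omega)$.

Define a signed measure $\nu'$ on clusters of at most three events in the first core by
\[
\int F\,d\nu'=\int_{\omega\text{ inner}}\frac1{|B|}\int_{u-B}F^*(\omega,w)\,dw\;\nu_0(d\omega).
\]
On the right, the positions of the events of $\omega$ and of $w$ have a joint density at most $C_j\theta\mu$, and they lie within a bounded distance of each other. Every nonempty subset of them therefore has a density at most $C_j\theta\mu$. By Assumption~\ref{ass}, the clusters that appear in $F^*$ have density at least $\mu/C$ under $\nu_0$. So $\psi=d\nu'/d\nu_0$ exists and $|\psi|\le C_j\theta$.

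Now define a function of the content of a core by
\[
s(\{\omega\})=\one\{\omega\text{ inner}\}-\psi(\omega),\qquad s(\emptyset)=-\int s(\{\omega\})\,\nu_0(d\omega),
\]
and $s=0$ when there are two or more clusters. Under $\pi$, the empty content has probability $e^{-|\nu_0|}$, and single clusters have law $e^{-|\nu_0|}\nu_0$. Since $\bx^*=\bx$, we obtain
\begin{equation}\label{eq:orth}
\int s\,d\pi=0,\qquad\int s\,\bx\,d\pi=0 .
\end{equation}
Set $V_j=\sum_{i\text{ hidden}}s(y_i)$. By \eqref{eq:split} and \eqref{eq:orth}, it is centered and uncorrelated with $\cP$.

\paragraph{Distance to $K_j$.}
Let $K_{j,i}$ be the number of inner clusters in $y_i$. The variable $K_j-\sum_iK_{j,i}$ is Poisson with mean at most $Cn/S$. Put $\xi_i=K_{j,i}-\one\{i\text{ hidden}\}s(y_i)$. There are four contributions to $\E\xi_i^2$.
\begin{itemize}
\item A hidden slot with one cluster gives at most $\int\psi^2d\nu_0\le C_j\theta^2m$.
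\item A hidden empty slot gives at most $s(\emptyset)^2\le C_j\theta^2m^2$.
\item A hidden slot with $D\ge2$ clusters gives at most $2\E[K_{j,i}(D-1)]\le C\theta m^2$, by the Mecke equation.
\item The slot fails to be hidden with probability at most $Cm$, independently of $K_{j,i}$. This gives at most $C\theta m^2$.
\end{itemize}
No cluster meets two non-adjacent slots, so the $\xi_i$ are 1-dependent. Thus
\[
\Var\sum_i\xi_i\le C_j\,\frac TS\,\theta m(\theta+m)\le C_j\varepsilon n .
\]

\paragraph{Poissonization.}
It remains to bound $\Var\E[V_j\mid\cP]$. The function $s$ is bounded uniformly in the grid, and it vanishes unless the content is empty or is one cluster of at most $k$ events. Let $y_1,y_2,\dots$ now be i.i.d.\ with law $\pi$, and put
\[
\bx_M=\sum_{i\le M}\bx(y_i),\qquad A(M)=\Var\E\Big[\sum_{i\le M}s(y_i)\Bigm|\bx_M\Big].
\]
By \eqref{eq:split}, $\Var\E[V_j\mid\cP]\le\max_{M\le T}A(M)$. Since $A(M)=O(M)$, it suffices to prove $A(M)=o(M)$ when $M\asymp T$.

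By exchangeability, $A(M)/M^2=\Var\E[s(y_1)\mid\bx_M]$. This is nonincreasing in $M$, because $\E[s(y_1)\mid\bx_M]=\E[s(y_1)\mid\bx_M,y_{M+1}]$. If $M'$ is an independent Poisson variable with mean $M/2$, then for large $M$
\[
\E A(M')\ge\frac{A(M)}{M^2}\,\E\big[M'^2\one\{M'\le M\}\big]\ge\frac{A(M)}5 .
\]
Let $\Sigma=\sum_{i\le M'}s(y_i)$ and $\zeta=\E[\Sigma\mid M',\bx_{M'}]$. Then $\E\zeta^2=\E A(M')$ and $\E\zeta^4\le\E\Sigma^4=O(M^2)$. H\"older's inequality gives $\E\zeta^2\le(\E|\zeta|)^{2/3}(\E\zeta^4)^{1/3}$. So we need only show that $\E|\zeta|=o(\sqrt M)$.

\paragraph{Independent Poisson coordinates.}
The \emph{basic kinds} of content are: no event; one event of type $a$; and two events of class $\sigma$. The first five kinds are called \emph{special}. Define $\bc(y)$ by
\[
c_\sigma=h_\sigma(y),\qquad c_a=N^a(y)-\sum_\sigma h_\sigma(y)N^a(\sigma),\qquad c_\emptyset=1-\sum_ac_a-\sum_\sigma c_\sigma,
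\]
where $N^a(\sigma)$ is the number of endpoints of type $a$ in $\sigma$. This is an invertible linear function of $(1,\bx(y))$, and a content of a basic kind is sent to the corresponding unit vector. So $\zeta$ is a function of
\[
\sum_{i\le M'}\bc(y_i)=Z+R .
\]
Here $Z_\beta$ counts the contents of basic kind $\beta$, and $R$ is the sum over all other contents. The $Z_\beta$ are independent Poisson variables, and they are independent of $R$. Their means satisfy
\begin{equation}\label{eq:means}
\Lambda_\beta\gtrsim M\quad(\beta\text{ special}),\qquad \Lambda_\sigma\gtrsim M\delta\quad(\sigma\text{ in range}).
\end{equation}
For the second bound, take two childless immigrants, one in a unit cube at the center of the core and the other in the cell prescribed by $\sigma$.

On the support of $s$, the special coordinates of $\bc$ are bounded by an integer $m_0$ that depends only on $k$. Let $\mathbf m$ equal $m_0$ on the special coordinates and $0$ elsewhere, so that $\bc^+=\bc+\mathbf m\ge0$ there. We write $(z)_r$ for the falling factorial and use multi-index notation. For $\mathbf a\ge0$ and bounded $F$, we have $\E F(Z+\mathbf a)=\E[F(Z)(Z)_{\mathbf a}\Lambda^{-\mathbf a}]$.

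Write $\operatorname{sign}\zeta=F(Z+R)$, with $F=0$ where it is not otherwise defined. The Mecke equation gives
\[
\E|\zeta|=\E[F(Z+R)\Sigma]=\frac M2\int s(y)\,\E F(Z+R+\bc(y))\,\pi(dy)=\E[F(Z+R-\mathbf m)\,G],
\]
where
\[
G=\frac M2\int s(y)\,(Z)_{\bc^+(y)}\,\Lambda^{-\bc^+(y)}\,\pi(dy).
\]
Hence $(\E|\zeta|)^2\le\E G^2$. The identity $(z)_a(z)_b=\sum_r\frac{(a)_r(b)_r}{r!}(z)_{a+b-r}$, applied in each coordinate, yields the Charlier expansion
\begin{equation}\label{eq:charlier}
\E G^2=\frac{M^2}4\sum_{\br}\frac{a_\br^2}{\br!\,\Lambda^\br},\qquad a_\br=\int s(y)\,(\bc^+(y))_\br\,\pi(dy).
\end{equation}

\paragraph{Counting.}
By \eqref{eq:orth}, $a_\br=0$ when $|\br|\le1$. Consider the indices $\br$ of total order $d$ on the special coordinates and $e$ on the classes, with $d+e\ge2$. Only boundedly many $(d,e)$ contribute, all with $e\le\binom k2$, and only classes in range occur. Let $\rho$ be the least nonnegative integer with $\binom{\rho+1}2\ge e$.

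Up to a bounded factor, $(\bc^+(y))_\br$ is at most the number of $e$-tuples of distinct pairs of $y$ with the classes prescribed by $\br$. Summing over these $\br$ gives $\sum|a_\br|=O(1)$. Moreover, $e$ distinct pairs contain a forest with at least $\rho$ edges, by Lemma~\ref{lem:graph}. A cluster of at most $k$ events has a bounded density in the core, and each edge of the forest confines one event to a volume $2\delta$. Hence $\max|a_\br|=O(\delta^\rho)$.

By \eqref{eq:means} and \eqref{eq:charlier}, these indices contribute to $\E G^2/M$ at most
\[
O\big(M^{1-d}(M\delta)^{-e}\delta^\rho\big)=O\big(M^{1-d-e}\,\delta^{-(e-\rho)}\big).
\]
If $e\le2$, then $\rho=e$ and this is $O(1/M)$. If $e\ge3$, then $e-\rho\ge1$. Since $\delta^{-1}=o(M^{\gamma_k})$, Lemma~\ref{lem:graph} gives $\delta^{-(e-\rho)}=o(M^{e-1})$, and the contribution is $o(1)$. Thus $\E G^2=o(M)$, as required. \qed

\subsection{Proof of Proposition \ref{prop:see}}\label{app:see}

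\paragraph{Packings.}
A \emph{pattern} is a vector $\chi=\bh(y)$, where $y$ consists of $i$ typed grid points, repetitions allowed, with $k\le i\le J$ and all pairs in range. It has $|\chi|=\binom i2$ pairs, and it determines the number of points of each type. There are $O(\delta^{-(i-1)})$ patterns with $i$ points.

A \emph{copy} of $\chi$ in a configuration is any set of pairs of events whose classes have histogram $\chi$. These pairs need not form a clique. For a weight $0\le w\le C_J$ on patterns, let $F_w(y)$ be the largest total weight of a family of copies in $y$ no two of which share a pair. For the catalogue, $F_w$ is a function of $(N^a)_a$ and $\widetilde\Psi$. Adding one pair increases $F_w$ by at most $\max w$. This Lipschitz property is the reason for using packings instead of counting copies.

\paragraph{Disconnected copies are rare.}
View a copy of a pattern with $i$ points as a simple graph on the events that it involves. Suppose that it has $r\ge2$ components, the $l$-th with $e_l$ edges and $\rho_l+1$ vertices. Applying Lemma~\ref{lem:graph} with $i$ in place of $k$ and summing gives $i(i-1)\le(i+1)\sum_l\rho_l-r(i-1)$, that is,
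\[
\sum_l\rho_l\ge(i-1)+\frac{r-1}{\gamma_i}.
\]
For a given pattern, graph and assignment of classes to edges, Lemma~\ref{lem:mom} bounds the expected number of copies by $O(T^r\delta^{\sum\rho_l})$. There are boundedly many graphs and assignments. Summing over patterns, the expected number of disconnected copies is at most a finite sum of terms
\[
O\big(T\,(T\delta^{1/\gamma_i})^{r-1}\big).
\]
Each is $o(T)$, since $\gamma_i\le\gamma_k$ and $T^{\gamma_k}\delta\to0$.

\paragraph{Packings are almost additive.}
Let $\Gamma=F_w(\Pi)-\sum_{\omega\in\Pi}F_w(\omega)$. We claim that
\begin{equation}\label{eq:add}
\Var\Gamma\le C_J\,\mu^2|\cS|T+o(T).
\end{equation}
Adding a cluster $\omega$ changes $\Gamma$ by $D_\omega=F_w(\Pi+\omega)-F_w(\Pi)-F_w(\omega)$. Let $R_\omega$ be the number of events of $\Pi$ within sup-distance $3$ of the root of $\omega$. Only these can be in range of an event of $\omega$, so $|D_\omega|\le C_J|\omega|^2(1+R_\omega)$. Lemma~\ref{lem:mom} gives $\E R_\omega^2\le C\mu$, and then
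\[
\int\E\big[D_\omega^2\,\one\{R_\omega\ge1\}\big]\nu(d\omega)\le C_J\,\mu^2|\cS|T .
\]
If $R_\omega=0$, then $D_\omega=0$ unless some copy uses both a pair of $\omega$ and a pair of $\Pi$. Such a copy is disconnected. Let $E_\omega$ be the event that $\omega$ takes part in a disconnected copy in $\Pi+\omega$. A copy involves at most $J^2$ clusters, so the Mecke equation and the previous paragraph give $\int\mathbb P(E_\omega)\nu(d\omega)=o(T)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:mom},
\[
\int\E\big[D_\omega^2\,\one\{R_\omega=0\}\big]\nu(d\omega)\le C_J\Big(\int|\omega|^8\nu(d\omega)\Big)^{1/2}\Big(\int\mathbb P(E_\omega)\nu(d\omega)\Big)^{1/2}=o(T).
\]
The Poincar\'e inequality now gives \eqref{eq:add}.

\paragraph{Reading a function of the clusters.}
Let $\varphi$ be a function on patterns with values in $[0,J^2]$. Put $w_0(\chi)=J^2|\chi|^2$ and $f_\varphi=F_{w_0+\varphi}-F_{w_0}$. We evaluate $f_\varphi$ on a single cluster $\omega$.
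\begin{itemize}
\item If $|\omega|<k$, there is no copy and $f_\varphi(\omega)=0$.
\item If $k\le|\omega|\le J$, then $\bh(\omega)$ is itself a pattern, with $e$ pairs say. Any other family, with copies of sizes $e_l$, has weight at most $J^2\sum_l(e_l^2+1)\le J^2e^2$ under either weight. So the whole cluster is optimal for both, and $f_\varphi(\omega)=\varphi(\bh(\omega))$.
\item If $|\omega|>J$, then $0\le f_\varphi(\omega)\le J^2|\omega|^2\le|\omega|^4$. The sum over these clusters has variance at most $J^{-1}\int|\omega|^9d\nu\le C\mu|\cS|T/J$.
\end{itemize}
Together with \eqref{eq:add}, and since $\mu|\cS|T=n/\theta$, this gives
\begin{equation}\label{eq:read}
\Var\Big(f_\varphi(\Pi)-\sum_{\omega\in\Pi,\;k\le|\omega|\le J}\varphi(\bh(\omega))\Big)\le\Big(\frac CJ+C_J\,\mu\Big)\frac n\theta+o(T).
\end{equation}

Let $\varphi_0$ be the indicator that a pattern has one point of type 2, one of type 3, and all others of type 4. A cluster has these types exactly when it is linked. For $k\ge4$, take $f=f_{\varphi_0}$.

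For $k=3$, let $N_{23}$ count the pairs in range with types $\{2,3\}$, and take $f=N_{23}(\Pi)-f_\varphi(\Pi)$ with $\varphi=N_{23}-\varphi_0\ge0$. The pairs counted by $N_{23}(\Pi)$ are of four sorts.
\begin{itemize}
\item Those joining two different clusters. Their number has variance at most $C\mu^2|\cS|T$, by the Poincar\'e inequality as above.
\item Those inside clusters of more than $J$ events. Their number has variance at most $C\mu|\cS|T/J$.
\item Those inside clusters of two events. Their number is $K_2$.
\item Those inside clusters of $3$ to $J$ events. Subtracting the sum in \eqref{eq:read} from their number leaves $K_3+\dots+K_J$.
\end{itemize}
The claim follows from \eqref{eq:read}. \qed

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

Let $\sd$ denote the standard deviation, and let $\eta'\in(0,\eta)$ be small. Choose $j_0\ge3$ with $q_{j_0+1}\le\eta'$. Then choose $S$ large, $\theta_0$ small, $J\ge j_0$ large and $\mu$ small, in this order. By Propositions~\ref{prop:score} and~\ref{prop:hide}, we can ensure for all $\theta\in\Theta$ and $T\ge S^2$ that
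\[
\sd(\theta U-K)+\sum_{j\le j_0}\sd(K_j-V_j)\le\eta'\sqrt n,\qquad
|\E K-n|+\sum_{j\le j_0}|\E K_j-np_j|\le\eta'n .
\]
We can also ensure that the bound of Proposition~\ref{prop:see} is at most $\eta'^2n+o(T)$ for every $k\le j_0$. Since $\Var K=\E K$, we get $|\sd(\theta U)-\sqrt n|\le2\eta'\sqrt n$. This is the estimate of $I_T(\theta)$.

For (i), put $k'=\min(k,j_0)$. Conditional expectation does not increase the variance, so Proposition~\ref{prop:hide} gives
\[
\sd\E[\theta U\mid\cP]\le\eta'\sqrt n+\sum_{j\le k'}\sd\E[V_j\mid\cP]+\sd\sum_{j>k'}K_j\le\Big(\eta'+\sqrt{q_{k+1}+2\eta'}+o(1)\Big)\sqrt n .
\]

Part (ii) is trivial for $k>j_0$, since then $q_k\le\eta$. For $k\le j_0$, take $f$ from Proposition~\ref{prop:see}. The conditional expectation is the best predictor, so
\[
\sqrt{1-\eff_T(\theta)}\;\sd(\theta U)\le\sd(\theta U-f)\le\Big(2\eta'+\sqrt{1-q_k+3\eta'}+o(1)\Big)\sqrt n .
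\]
Here we used $\Var\sum_{j\notin\mathcal J}K_j\le(1-q_k+3\eta')n$. The same argument applies to $(N^a)_a$ and $\widetilde\Psi$ alone.

For (iii), every affine function of $\cP$ is uncorrelated with the $V_j$. Hence
\[
\sqrt{\eff^{\rm lin}_T(\theta)}\;\sd(\theta U)\le\sd\Big(\theta U-\sum_{j\le j_0}V_j\Big)\le\big(\eta'+\sqrt{2\eta'}\big)\sqrt n .
\]
Taking $\eta'$ small enough in terms of $\eta$ proves all the claims. \qed

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

Let $\varpi$ be a smooth prior density on $[\theta_1,\theta_2]\subset\Theta$ that vanishes at the endpoints and has finite Fisher information $I(\varpi)$. The statistic $\cP$ is discrete, and its probabilities are smooth in $\theta$. The van Trees inequality \cite{gill} states that, for every function $\hat\theta$ of $\cP$,
\[
\int\E_\theta(\hat\theta-\theta)^2\varpi(\theta)\,d\theta\ge\Big(\int\eff_T(\theta)I_T(\theta)\varpi(\theta)\,d\theta+I(\varpi)\Big)^{-1}.
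\]
The left side is at most $R_T\theta_2/(\mu|\cS|T)$, and $I_T(\theta)\le(1+\eta)\mu|\cS|T/\theta_1$. Since $\eff_T\le1$, Fatou's lemma and Theorem~\ref{thm}(i) give
\[
\liminf R_T\ge\frac{\theta_1/\theta_2}{(1+\eta)(q_{k+1}+\eta)} .
\]
Now let $\theta_2\downarrow\theta_1$.

For the upper bound, use the notation of Appendix~\ref{app:score}. Put
\[
A=\{u\in\cW:\ Y(u)=0<X(u)\},\qquad Q=\int_AX\,du .
\]
Let $\hat\theta$ be the projection onto $\Theta$ of $(N^3(A)-\mu|A|)/Q$, or $\theta_0$ if $Q=0$. Given the events of types 1 and 2, $N^3(A)$ is Poisson with mean $\mu|A|+\theta Q$, and $|A|\le CQ$ by Assumption~\ref{ass}. The conditional mean squared error is therefore at most $(\theta+C\mu)/Q$.

The law of $Q=\int X^\circ\one\{Y=0\}\,du$ does not depend on $\theta$, and $\E Q\ge(1-C\varepsilon)\mu|\cS|T$. Splitting time into unit intervals writes $Q$ as a sum of 1-dependent variables with bounded fourth moments. Hence $\mathbb P(Q<(1-1/S)\E Q)=O(T^{-2})$. The loss is bounded on $\Theta$, so this event is negligible, and $\limsup R_T\le1+C\sup_{\theta\in\Theta}\varepsilon$. The choices in Appendix~\ref{app:thm} can make this at most $1+\eta$. \qed

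\end{document}
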